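# Symmetry Breaking in Deep ReLU Networks with Integer Weights

Claude

*Autonomous unpublished manuscript*

***Abstract.*** The maximum of two numbers is a symmetric function, but no ReLU network with integer weights and biases that computes it is symmetric. We determine exactly when this happens. To a McNaughton function of $n$ variables that is invariant under a group of input permutations we attach a positive integer, its *defect*. The function has a symmetric, that is, weight-sharing, network over a ring $R$ if and only if the defect is invertible in $R$. In that case $\lceil\log_2(n+1)\rceil$ hidden layers suffice, which is optimal over the integers. The function has an integer network whose invariance can be derived by single-layer identities if and only if the defect is a power of two. The defect also constrains all integer networks, symmetric or not: with $L$ hidden layers, no prime divides it more than $L$ times. The least number of hidden layers with which an integer network can pool $n$ inputs symmetrically turns out to be, within a factor of three, the largest exponent in the prime factorization of $n$. It is exactly ten for $n=1024$ and at most three for $n=1023$.

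## 1 Introduction

### 1.1 Background and problem formulation

Let $\rho(t)=\max\{0,t\}$. A ReLU network with $L$ hidden layers is a tuple of affine maps $(A_1,\dots,A_{L+1})$, the last one real-valued, and it realizes $A_{L+1}\circ\rho\circ\cdots\circ\rho\circ A_1$. It is an *$R$-network* if its weights and biases lie in the subring $R\ni1$ of $\mathbb R$, and an *integer network* if they lie in $\mathbb Z$.

We call a function on $[0,1]^n$ or $\mathbb R^n$ *integral* if it is continuous and agrees at each point with a member of a fixed finite family of affine functions with integer coefficients. The integral functions $[0,1]^n\to[0,1]$ are the McNaughton functions. They are the truth functions of Łukasiewicz logic [2], and also the $[0,1]$-valued functions realized on the cube by integer networks [3].

Zhang and Bölcskei [1] proved that two non-degenerate integer networks realizing the same McNaughton function are interderivable by the axioms of many-valued logic. They sorted the resulting symmetries into tiers, which include permutations of nodes and deep symmetries involving nested ReLUs.

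Suppose now that $\mathcal N$ realizes a function invariant under a group $G\le S_n$ of coordinate permutations. For $g\in G$, let $\mathcal N\circ g$ be the network with its inputs permuted. By [1], $\mathcal N\circ g$ can be derived from $\mathcal N$. We ask which symmetries such derivations require when $\mathcal N$ is chosen as favorably as possible. In the best case, permutations of nodes suffice.

**Definition 1 (Symmetric network).** A network is *$G$-symmetric* if the action of $G$ on the input nodes extends to an action on the nodes of every layer such that the weights and biases satisfy $w_{gv,gu}=w_{v,u}$ and $b_{gv}=b_v$.

This is the usual notion of weight sharing, and the counterpart of a symmetric circuit [4].

### 1.2 Why averaging is insufficient

Every invariant Boolean function has a symmetric circuit, its canonical disjunctive normal form. With rational weights, every network realizing an invariant function can be replaced by the symmetric network $|G|^{-1}\sum_g\mathcal N\circ g$. Łukasiewicz logic has no division, and here symmetrization can fail.

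Consider an $S_2$-symmetric integer network at the input $(\frac12,\frac12)$. Nodes exchanged by the symmetry have equal pre-activations there. Freezing the activation pattern therefore gives an affine function $b+m(x_1+x_2)$ with $b,m\in\mathbb Z$, so the output is an integer. No such network realizes $\max\{x_1,x_2\}$, whatever its size.

### 1.3 Complete characterization via the defect

For $H\le G$, let $\mathrm{Fix}(H)$ be the space of inputs that are constant on each $H$-orbit $O\subseteq\{1,\dots,n\}$. Write $t_O$ for the common value on $O$. The restriction of an integral function $f$ to $\mathrm{Fix}(H)$ is an integral function of the $t_O$. Its *pieces* are the affine functions
$$b+\sum_O c_Ot_O \tag{1}$$
with which it agrees on a nonempty relatively open set.

**Definition 2 (Defect).** The *defect* $d_G(f)$ of a $G$-invariant integral function $f$ is the least positive integer $d$ such that $|O|$ divides $d\,c_O$ for all $H\le G$, all pieces (1), and all $H$-orbits $O$.

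Thus $d_G(f)$ is the least common denominator of the fractions $c_O/|O|$. For $G=S_n$, the disjunction $\min\{1,x_1+\dots+x_n\}$ has defect $1$, and $\max\{x_1,\dots,x_n\}$ has defect $\operatorname{lcm}(1,\dots,n)$.

In Theorems 1–3, $f$ is a $G$-invariant integral function on $[0,1]^n$.

**Theorem 1.** *The function $f$ is realized by a $G$-symmetric $R$-network if and only if $d_G(f)$ is invertible in $R$. In that case $\lceil\log_2(n+1)\rceil$ hidden layers suffice. For $R=\mathbb Z$, this bound is optimal for every $G$.*

For instance, no weight-sharing ReLU network with dyadic parameters, such as binary floating-point numbers, realizes $\max\{x_1,x_2,x_3\}$.

When permutations do not suffice, the next symmetries to try are those that do not nest $\rho$.

**Definition 3 (Single-layer derivation).** An *expression* is built from $1,x_1,\dots,x_n$ by real linear combinations and $\rho$, modulo the vector space laws. Every network is read as an expression. A *single-layer identity* is an identity
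$$\sum_s\alpha_s\rho(\lambda_s(t))=\lambda_0(t)\quad\text{for all }t\in\mathbb R^k, \tag{2}$$
with $\lambda_0$ and the $\lambda_s$ affine. We write $\approx$ for the smallest equivalence relation on expressions that is compatible with linear combinations and $\rho$ and contains all substitution instances of (2).

This covers permutations, rescalings, the affine symmetries of [5], and $\rho(t)-\rho(-t)=t$. Identities that hold only on the unit interval are not included.

**Theorem 2.** *There is an integer network $\mathcal N$ realizing $f$ with $\mathcal N\circ g\approx\mathcal N$ for all $g\in G$ if and only if $d_G(f)$ is a power of two.*

The third result makes no assumption on the structure of the network. Let $\nu_p$ denote the exponent of the prime $p$ in an integer.

**Theorem 3.** *If $f$ is realized by an integer network with $L$ hidden layers, then $\nu_p(d_G(f))\le L$ for every prime $p$.*

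Call $\mu:[0,1]^n\to\mathbb R$ a *pooling function* if it is $S_n$-invariant and $\mu(t,\dots,t)=t$. The average and the maximum are examples. Let $L(n)$ be the least number of hidden layers of an integer network realizing some pooling function of $n$ inputs.

**Theorem 4.** *For every $n$,*
$$\max_p\nu_p(n)\ \le\ L(n)\ \le\ \max\Bigl\{\nu_2(n),\ 3\max_{p\text{ odd}}\nu_p(n)\Bigr\}.$$
*In particular, $L(2^k)=k$, whereas $L(n)\le3$ for every squarefree $n$.*

For real weights, the relation between invariant functions and symmetric networks is studied in [6, 7, 8]. In particular, Shahverdi et al. [8] derive layerwise equivariance from an identifiability hypothesis. The obstruction considered here is arithmetic and does not arise in those settings. Without symmetry, the bound $\lceil\log_2(n+1)\rceil$ for real weights is due to Arora et al. [9].

The work closest to Theorems 3 and 4 is that of Haase, Hertrich, and Loho [10] and of Averkov, Hojny, and Merkert [11]. They prove depth bounds for integer and $N$-ary weights from congruences for volumes of Newton polytopes. Subsequent work gives shallower rational networks for the maximum [12, 13] and studies which of its integer multiples have integer networks with two hidden layers [14]. Theorem 3 needs no knowledge of a Newton polytope: a symmetry and the values of the function on one line can suffice. It rests on a congruence for lattice point counts (Proposition 1), which also implies the volume congruences.

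Several tools are borrowed. Lemma 2 is an inclusion–exclusion formula in the manner of Naiman and Wynn [15]. The ring in Section 4 is a variant of McMullen's polytope algebra [16], and Lemma 3 is the lattice point count for virtual polytopes of Pukhlikov and Khovanskii [17]. Our use of $p$-th powers parallels the use of binomial congruences in [11]. Section 3 exploits the known dependence of automatic differentiation on the representation of a function [18].

**Paper organization.** Sections 2–5 prove Theorems 1–4, in this order. The proofs of two polyhedral lemmata are deferred to the appendices. Throughout, $t=\rho(t)-\rho(-t)$ is used to carry values across layers.

## 2 Constructing symmetric networks from invariant functions

### 2.1 Necessity of the divisibility condition

Let a $G$-symmetric $R$-network realize $f$, and let $x\in\mathrm{Fix}(H)\cap[0,1]^n$. Nodes in the same $H$-orbit have equal pre-activations at $x$. Replace $\rho$ by the identity at the nodes with positive pre-activation, and by zero at the others. The resulting affine function is $H$-invariant, has coefficients in $R$, and takes the value $f(x)$ at $x$.

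Only finitely many affine functions arise in this way, so every piece (1) is the restriction of one of them. Hence $c_O/|O|\in R$. By Bézout's identity, the reduced denominator of this fraction is invertible in $R$, and therefore so is $d_G(f)$.

For the converse it suffices to treat $R=\mathbb Z$ and defect $1$. Indeed, $d_G(f)f$ has defect $1$, and the output layer can then be divided by $d_G(f)$.

### 2.2 Construction, Step I: From integral functions to convex functions

This step does not depend on the value of the defect and is used again in Section 4.

Extend $f$ to $\mathbb R^n$ by clipping each input to $[0,1]$. The extension is integral and invariant. Its pieces on $\mathrm{Fix}(H)$ arise from the original ones by replacing some of the $t_O$ by $0$ or $1$, so the defect is unchanged.

Let $\mathcal H$ be a finite $G$-invariant set of integer affine functions. We require it to contain all $x_i-x_j$, $i\ne j$, and all differences of distinct members of the finite family from which $f$ selects. A *cell* $C$ is the closure of a nonempty set $C^\circ$ obtained by prescribing a sign in $\{+,-,0\}$ for each $h\in\mathcal H$. Three facts will be used.

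1. On each cell, $f$ is an integer affine function. Indeed, any two members of the family agree either everywhere or nowhere on the connected set $C^\circ$.
2. The stabilizer $G_C$ fixes $C$ pointwise. If $x,gx\in C^\circ$, then their coordinates form the same multiset and are ordered in the same way, so $gx=x$.
3. Each $\mathrm{Fix}(H)$ is an intersection of zero sets of members of $\mathcal H$. Hence every cell in it lies in a cell that is full-dimensional in $\mathrm{Fix}(H)$.

Set
$$\varphi=\sum_{h\in\mathcal H}|h|,\qquad b_C=\sum_{h\in\mathcal H}\operatorname{sgn}(h|_{C^\circ})\,h .$$
Then $b_{gC}=b_C\circ g^{-1}$, and $\varphi$ has a $G$-symmetric integer network with one hidden layer.

**Lemma 1.** *For each cell $C$, let $a_C$ be an integer affine function equal to $f$ on $C$. For all sufficiently large $M\in\mathbb N$,*
$$F:=f+M\varphi=\max_C\,(a_C+Mb_C),$$
*and the term indexed by $C$ attains the maximum on $C$.*

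*Proof.* The function $\varphi-b_C$ vanishes on $C$ and is at least the total violation of the constraints defining $C$. Hoffman's bound [19] says that the distance to a nonempty polyhedron is at most a constant times this violation. Since $f-a_C$ is Lipschitz and vanishes on $C$, we get $|f-a_C|\le M(\varphi-b_C)$ for large $M$. Thus $a_C+Mb_C\le F$, with equality on $C$. The cells cover $\mathbb R^n$. ∎

### 2.3 Construction, Step II: From convex functions to sums over flags

A binary tree of maxima singles out an order of its arguments, and the group need not respect that order. We therefore expand $F$ into terms whose arguments carry a canonical order.

Let $F$ be the maximum of finitely many affine functions on $\mathbb R^n$, and let $\Pi$ be their convex hull in the space of affine functions. The *upper faces* of $\Pi$ are the sets
$$\Pi_x=\{a\in\Pi:a(x)=F(x)\},\qquad x\in\mathbb R^n .$$
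A *flag* is a chain $\Phi_0\subsetneq\dots\subsetneq\Phi_k$ of upper faces. Upper faces have dimension at most $n$, so $0\le k\le n$.

**Lemma 2.** *For any choice of elements $a_\Phi\in\Phi$,*
$$F=\sum_{\Phi_0\subsetneq\dots\subsetneq\Phi_k}(-1)^k\min\{a_{\Phi_0},\dots,a_{\Phi_k}\}, \tag{3}$$
*where the sum runs over all flags.*

The proof is in Appendix A.

### 2.4 Construction, Step III: From flags to symmetric networks

Assume $d_G(f)=1$. Pick one cell $C$ from each $G$-orbit of cells. By facts 2 and 3, $f$ agrees on $C$ with a piece (1) for $H=G_C$. The function
$$a_C=b+\sum_O\frac{c_O}{|O|}\sum_{i\in O}x_i$$
has integer coefficients, is $G_C$-invariant, and equals $f$ on $C$. We can therefore set $a_{gC}=a_C\circ g^{-1}$.

Apply Lemma 1, put $\tilde a_C=a_C+Mb_C$, and let $\Pi$ be the convex hull of the $\tilde a_C$. The group acts on $\Pi$ by $a\mapsto a\circ g^{-1}$ and permutes its upper faces.

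We claim that each upper face $\Phi$ contains an integer affine function fixed by its stabilizer $G_\Phi$. The set $\{x:\Pi_x=\Phi\}$ is nonempty, convex, and $G_\Phi$-invariant. By averaging, it contains a point $x$ fixed by $G_\Phi$. Let $C$ be the cell with $x\in C^\circ$. Then $\tilde a_C\in\Phi$, and $G_\Phi$ stabilizes $C$ and hence fixes $\tilde a_C$. This proves the claim.

We can thus choose integer $a_\Phi\in\Phi$ with $a_{g\Phi}=a_\Phi\circ g^{-1}$. For each $k\le n$, fix an integer network with exactly $\lceil\log_2(n+1)\rceil$ hidden layers that computes the minimum of $k+1$ numbers by a binary tree. Take one copy for each flag, with arguments $a_{\Phi_0},\dots,a_{\Phi_k}$ in this order, and add the outputs with the signs in (3).

Let $g$ send each node in the copy for a flag to the corresponding node in the copy for the image flag. This action preserves weights and biases, so we have a $G$-symmetric integer network for $F$. Subtracting $M\varphi$ gives one for $f$.

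### 2.5 Optimality of the depth

We use the following *localization*. Suppose an integer network with $L$ hidden layers realizes $F$ near $x$. Then the directional derivative $y\mapsto F'(x;y)$ is realized on $\mathbb R^n$ by a bias-free integer network with $L$ hidden layers. To obtain it, drop the biases and use at each node the identity, $\rho$, or zero, according as its pre-activation at $x$ is positive, zero, or negative.

Let $q>n$ be odd, and put
$$u_i=qx_i-i,\qquad h=\rho\bigl(1+\max\{0,u_1,\dots,u_n\}-3\|u\|_1\bigr),\qquad f=\sum_{g\in G}h\circ g .$$
The function $h$ takes values in $[0,1]$ and vanishes for $\|u\|_1\ge\frac12$. The summands therefore have disjoint supports, and $f$ is a McNaughton function. Parallel copies of an integer network for $h$ form a symmetric network for $f$, so $d_G(f)=1$.

The directional derivative of $f$ at $(1/q,\dots,n/q)$ is $q\max\{0,y_1,\dots,y_n\}-3q\|y\|_1$. An integer network for $f$ has $L\ge1$ hidden layers, and hence yields a $\mathbb Z[1/q]$-network with $L$ hidden layers for $\max\{0,y_1,\dots,y_n\}$. By the main theorem of [11], such a network has $L\ge\lceil\log_p(n+1)\rceil$ for every prime $p\nmid q$. Taking $p=2$ completes the proof of Theorem 1. ∎

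## 3 Deriving invariance by single-layer identities

*Proof of Theorem 2, necessity.* Define the *balanced gradient* $\partial e(x)$ of an expression $e$ by linearity and the chain rule, with the convention $\rho'(0)=\frac12$. This $\rho'$ is the limit of central difference quotients at every point. Taking central difference quotients in (2) therefore gives
$$\sum_s\alpha_s\rho'(\lambda_s(t))\nabla\lambda_s=\nabla\lambda_0\quad\text{for all }t.$$
Consequently, expressions related by $\approx$ have the same values and the same balanced gradients everywhere.

Suppose $\mathcal N\circ g\approx\mathcal N$ for all $g$, and fix $H$ and a piece (1). Choose $x\in\mathrm{Fix}(H)\cap(0,1)^n$ near which $f|_{\mathrm{Fix}(H)}$ equals this piece. For a generic such $x$, every pre-activation restricted to $\mathrm{Fix}(H)$ is affine near $x$, and is either nonzero at $x$ or identically zero near $x$. Induction over the layers then shows that balanced gradients give the true derivatives in directions within $\mathrm{Fix}(H)$. With $\mathbf 1_O$ the indicator vector of $O$, this yields
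$$\langle\partial\mathcal N(x),\mathbf 1_O\rangle=c_O .$$
For $h\in H$ we have $\partial\mathcal N(x)=\partial(\mathcal N\circ h)(x)=h^{-1}\partial\mathcal N(x)$. The entries of $\partial\mathcal N(x)$ are thus constant on $O$. They lie in $\mathbb Z[\frac12]$, so $c_O/|O|\in\mathbb Z[\frac12]$.

*Sufficiency.* Put $m(a,b)=a+\rho(b-a)$. This expression computes the maximum, and $m(a,b)\approx m(b,a)$ follows from $\rho(t)-\rho(-t)=t$.

Let $P$ be a Sylow $2$-subgroup of $G$, with a chain $1=P_0<\dots<P_r=P$ in which every index is two. Choose $g_j\in P_{j+1}\setminus P_j$ and any integer network $\mathcal N_0$ for $f$, and set
$$\mathcal N_{j+1}=m(\mathcal N_j,\ \mathcal N_j\circ g_j).$$
Each $\mathcal N_j$ realizes $f$. Right multiplication by an element of $P_{j+1}$ permutes the two cosets of $P_j$. By induction, $\mathcal N_j\circ g\approx\mathcal N_j$ for all $g\in P_j$.

Let $\mathcal N'$ be the sum of the $\mathcal N_r\circ g$ over representatives $g$ of the cosets $Pg$. It realizes $[G:P]f$ and satisfies $\mathcal N'\circ g\approx\mathcal N'$ for all $g\in G$. Theorem 1 provides a symmetric integer network $\mathcal N''$ for $d_G(f)f$.

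Since $[G:P]$ is odd and $d_G(f)$ is a power of two, some integer combination of $\mathcal N'$ and $\mathcal N''$ realizes $f$. Arranging it in layers uses only $t=\rho(t)-\rho(-t)$ and so preserves its $\approx$-class. ∎

## 4 Bounding the defect by the depth

### 4.1 Counting lattice points modulo a prime

A *lattice polytope* $Q$ is the convex hull of a nonempty finite subset of $\mathbb Z^n$. Its support function is $h_Q(y)=\max_{m\in Q}\langle m,y\rangle$. Let $\Lambda$ be the additive group of positively homogeneous integral functions on $\mathbb R^n$. The lattice point count extends from support functions to all of $\Lambda$.

**Lemma 3.** *There is a map $E:\Lambda\to\mathbb Z$ with the following properties.*

*(i) $E(h_Q)=|Q\cap\mathbb Z^n|$ for every lattice polytope $Q$.*

*(ii) $E(u+\ell)=E(u)$ for every $u\in\Lambda$ and every integer linear function $\ell$.*

*(iii) If $u_1,\dots,u_r\in\Lambda$ and $c_1,\dots,c_r\in\mathbb Z$ satisfy $\sum_{j:\,u_j(y)=s}c_j=0$ for all $y\in\mathbb R^n$ and $s\in\mathbb R$, then $\sum_jc_jE(u_j)=0$.*

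A proof is included in Appendix B.

**Proposition 1.** *Let $Q$ be a lattice polytope such that $h_Q$ is realized by a bias-free integer network with $L$ hidden layers. For every prime $p$ and every integer $k\ge0$,*
$$|(k+p^L)Q\cap\mathbb Z^n|\equiv|kQ\cap\mathbb Z^n|\pmod p .$$
*In particular, $|p^LQ\cap\mathbb Z^n|\equiv1\pmod p$.*

*Proof.* Consider the group ring $\mathbb Z[\Lambda]$, with basis elements $[u]$ and product $[u][v]=[u+v]$. Each $y\in\mathbb R^n$ defines a ring homomorphism $[u]\mapsto[u(y)]$ into the group ring of $(\mathbb R,+)$. Let $J$ be the intersection of the kernels of these homomorphisms.

Let $\mathcal R$ be the quotient of $\mathbb Z[\Lambda]$ by the ideal generated by $J$, by $p$, and by the elements $[\ell]-1$ with $\ell$ integer linear. By (ii) and (iii), the map $[u]\mapsto E(u)\bmod p$ induces an additive map on $\mathcal R$.

Set
$$\Lambda_j=\{u\in\Lambda:[p^ju]=1\text{ in }\mathcal R\}.$$
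These sets form an increasing sequence of subgroups, and $\Lambda_0$ contains the integer linear functions. We show that $u\in\Lambda_j$ implies $r:=\rho(u)\in\Lambda_{j+1}$.

At every point, $r$ equals $0$ or $u$. Hence, in $\mathcal R$,
$$([r]-1)([r]-[u])=0 .$$
Raise this identity to the power $q=p^j$. Since $p=0$ and $[qu]=1$ in $\mathcal R$, we obtain $([qr]-1)^2=0$. It follows that
$$[pqr]-1=([qr]-1)^p=0,$$
so $r\in\Lambda_{j+1}$.

By induction over the layers, $h_Q\in\Lambda_L$. Thus $[(k+p^L)h_Q]=[kh_Q]$ in $\mathcal R$. Applying $E$ and using (i) proves the congruence. ∎

*Remark 1.* Modulo $p$, the $p^L$-th forward difference operator is the shift by $p^L$ minus the identity. The normalized volume of a $d$-dimensional lattice polytope is the $d$-th difference of its Ehrhart polynomial. Proposition 1 therefore shows that this volume is divisible by $p$ when $d\ge p^L$. This is the congruence underlying [10, 11].

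### 4.2 From lattice points to slopes

*Proof of Theorem 3.* An invariant integer affine function has defect $1$, so let $L\ge1$. Fix $H$, a piece (1), an orbit $O$, and a prime $p$, and put $e=\nu_p(|O|)$. We must show that $p^e$ divides $p^Lc_O$.

Take $F=f+M\varphi$ from Lemma 1, with any $a_C$ supplied by fact 1. Choose a cell $C$ that is full-dimensional in $\mathrm{Fix}(H)$ and on which $f$ is the given piece, together with a point $x\in C^\circ\cap(0,1)^n$.

Since $F$ is a maximum of integer affine functions, $F'(x;\cdot)=h_Q$ for a lattice polytope $Q$. This polytope is $H$-invariant, because $F$ is invariant and $H$ fixes $x$. Near $x$, the function $F$ has an integer network with $L$ hidden layers. By localization (Section 2.5), Proposition 1 applies to $Q$.

On $\mathrm{Fix}(H)$, $F$ is affine near $x$. Let $c'$ be its slope in the direction $\mathbf 1_O$. On $C$ we have $\varphi=b_C$, and $b_C$ is an $H$-invariant integer affine function. Hence $c'\equiv c_O\pmod{|O|}$. Moreover $h_Q(\pm\mathbf 1_O)=\pm c'$, so
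$$\langle m,\mathbf 1_O\rangle=p^Lc'\quad\text{for all }m\in p^LQ. \tag{4}$$

Let $P$ be a Sylow $p$-subgroup of $H$. It permutes the lattice points of $p^LQ$, whose number is $1$ modulo $p$. It therefore fixes one of them, say $m$, and $m$ is constant on $P$-orbits.

For $i\in O$, the stabilizers satisfy $P_i\le H_i$, so
$$\nu_p([P:P_i])\ \ge\ \nu_p(|H|)-\nu_p(|H_i|)\ =\ e.$$
Every $P$-orbit in $O$ thus has size divisible by $p^e$, and so $p^e$ divides $\langle m,\mathbf 1_O\rangle$. By (4), it divides $p^Lc'$, and hence $p^Lc_O$. ∎

The bound is attained for $p=2$ by the maximum of $2^L$ numbers.

## 5 Pooling with integer weights

The lower bound in Theorem 4 follows from Theorem 3. For $H=S_n$ there is a single orbit, of size $n$, and a pooling function has slope $1$ along it. Its defect is therefore divisible by $n$. The same argument applies if the function is only invariant under some transitive group, such as the cyclic shifts.

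For the upper bound, we first show that a prime factor of any size costs at most three layers.

### 5.1 Pooling a prime number of inputs

**Lemma 4.** *For every prime $p$, an integer network with three hidden layers realizes a function $\mu_p:\mathbb R^p\to\mathbb R$ that is invariant under cyclic shifts and satisfies $\mu_p(t,\dots,t)=t$.*

*Proof.* Take indices in $\mathbb Z/p$ and put $\ell_i=x_i-x_{i+1}$. Since $\sum_i\ell_i=0$,
$$D:=\sum_i\rho(\ell_i)=\sum_i\rho(-\ell_i)\ \ge\ \max_i|\ell_i| .$$
We will construct functions $\psi_i$ that are permuted by the shift and satisfy $\psi_i-\psi_{i+1}=\ell_i$. The function $x_i-\psi_i$ is then independent of $i$.

*An inclusion–exclusion identity.* Let $\pi_+(t)=\rho(t)$, $\pi_-(t)=\rho(-t)$, and $\pi_0(t)=|t|$. For $\varepsilon\in\{+,-,0\}^p$, put
$$\tau_\varepsilon=\sum_i\pi_{\varepsilon_i}(\ell_i),\qquad \omega_\varepsilon=(-1)^{|\{i:\,\varepsilon_i=0\}|}.$$
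One of $\pi_+(t)$, $\pi_-(t)$ is zero and the other equals $\pi_0(t)$. Summing over one coordinate of $\varepsilon$ at a time therefore gives $\sum_\varepsilon\omega_\varepsilon\Psi(\tau_\varepsilon)=\Psi(0)$ for every function $\Psi$ on $[0,\infty)$.

The three constant sign vectors have $\tau_\varepsilon\ge D$. With $\mathcal E$ the set of nonconstant sign vectors, we obtain
$$\sum_{\varepsilon\in\mathcal E}\omega_\varepsilon\Psi(\tau_\varepsilon)=\Psi(0)\qquad\text{whenever $\Psi$ vanishes on }[D,\infty). \tag{5}$$

Let $S$ be the shift, $(Sx)_i=x_{i+1}$, acting on sign vectors in the same way. As $p$ is prime, all its orbits in $\mathcal E$ have length $p$. We can thus choose $\beta:\mathcal E\to\mathbb Z/p$ with $\beta(S\varepsilon)=\beta(\varepsilon)-1$.

*Splitting a number into $p$ shares.* Let $s(u,\tau)=\rho(u-\tau)-\rho(-u-\tau)$. Then $s(u,0)=u$, and $s(u,\tau)=0$ for $\tau\ge|u|$. Define
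$$T_i(u)=\sum_{\varepsilon\in\mathcal E:\ \beta(\varepsilon)=i}\omega_\varepsilon\,s(u,\tau_\varepsilon).$$
We have $T_i(0)=0$, and (5) gives $\sum_iT_i(u)=u$ whenever $|u|\le D$. The shares $T_i(u)$ take the place of the unavailable quotient $u/p$.

*Shrinking the differences.* For $\tau\ge0$, set
$$\theta_i(\tau)=s(\ell_i,\tau)-T_i\Bigl(\sum_js(\ell_j,\tau)\Bigr).$$
The argument of $T_i$ lies in $[-D,D]$, because $-\rho(-\ell_j)\le s(\ell_j,\tau)\le\rho(\ell_j)$. Hence
$$\sum_i\theta_i(\tau)=0,\qquad\theta_i(0)=\ell_i,\qquad\theta_i(\tau)=0\ \text{ for }\tau\ge D. \tag{6}$$

*Summing the differences.* Let $[i,k)$ denote the cyclic interval $i,i+1,\dots,k-1$, which is empty for $i=k$. Put
$$\psi_i=\sum_{\varepsilon\in\mathcal E}\omega_\varepsilon\sum_{j\in[i,\beta(\varepsilon))}\theta_j(\tau_\varepsilon).$$
The inner sum for $i$ minus the inner sum for $i+1$ is $\theta_i(\tau_\varepsilon)$. For $i=\beta(\varepsilon)$, this uses the first identity in (6). By (5) and (6),
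$$\psi_i-\psi_{i+1}=\sum_{\varepsilon\in\mathcal E}\omega_\varepsilon\theta_i(\tau_\varepsilon)=\ell_i .$$
So $\mu_p:=x_i-\psi_i$ does not depend on $i$.

We have $\tau_{S\varepsilon}(Sx)=\tau_\varepsilon(x)$. By the choice of $\beta$, replacing $x$ by $Sx$ turns $\ell_i,T_i,\theta_i,\psi_i$ into $\ell_{i+1},T_{i+1},\theta_{i+1},\psi_{i+1}$. Hence
$$\mu_p(Sx)=x_{i+1}-\psi_{i+1}(x)=\mu_p(x).$$
On the diagonal, $D=0$ and all $\theta_i$ vanish, so $\mu_p(t,\dots,t)=t$.

Finally, all coefficients are integers. The first hidden layer provides the $\tau_\varepsilon$, the second the $s(\ell_j,\tau_\varepsilon)$, and the third the values of the $T_i$. ∎

### 5.2 Pooling an arbitrary number of inputs

*Proof of the upper bound in Theorem 4.* Let $p$ divide $n$, and put $e=\nu_p(n)$. For $p=2$, replace $\mu_2$ by the maximum, which needs only one hidden layer.

Compose $\mu_p$ along a complete $p$-ary tree of height $e$ whose leaves are $x_1,\dots,x_{p^e}$. The resulting function $\eta$ needs $e$ hidden layers if $p=2$ and $3e$ otherwise, and $\eta(t,\dots,t)=t$. It is invariant under the iterated wreath product $W$ of cyclic groups of order $p$, which is a Sylow $p$-subgroup of $S_{p^e}$.

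As a function of $n$ variables, $\eta$ is invariant under $K=W\times S_{n-p^e}$. The index
$$k_p=[S_n:K]=\binom n{p^e}\,[S_{p^e}:W]$$
is prime to $p$, since $\binom n{p^e}\equiv n/p^e\pmod p$ by Lucas's theorem. The sum of the $\eta\circ g$ over the cosets $Kg$ is $S_n$-invariant and equals $k_pt$ on the diagonal.

The function $x_1+\dots+x_n$ is also invariant and equals $nt$ on the diagonal. The integers $n$ and $k_p$, for $p\mid n$, have greatest common divisor $1$. An integer combination of these functions is therefore a pooling function, and forming it adds no hidden layer. ∎

*Remark 2.* Clipping the output to $[0,1]$ turns this pooling function into a McNaughton function, at the cost of one more hidden layer.

*Remark 3.* The lower bound extends to dyadic parameters at odd primes. Rescaling the layers of a dyadic network for $\mu$ gives an integer network of the same depth for some $2^k\mu$. A dyadic network realizing a pooling function therefore has at least $\nu_p(n)$ hidden layers for every odd prime $p$.

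## 6 Concluding remarks

The defect decides which symmetries are needed to exhibit the invariance of a McNaughton function in an integer network. Permutations of nodes suffice when it is $1$. Single-layer identities suffice when it is a power of two, as for $\max\{x_1,x_2\}$. In all other cases, such as $\max\{x_1,x_2,x_3\}$, single-layer identities fail for every integer network realizing the function.

Two quantitative questions remain open. For odd $p$, our results place the largest value of $\nu_p(d_G(f))$ attainable with $L$ hidden layers between $\lfloor L/3\rfloor$ and $L$, and we have not determined it exactly. Also, our constructions sum over flags, sign vectors, or cosets, and can be very wide. We do not know whether the depth bounds of Theorem 4 can be met with width polynomial in $n$.

## Appendix A. Proof of Lemma 2

At each fixed $x$, the right-hand side of (3) is continuous in the $a_\Phi$. We may therefore assume that $a_\Phi$ lies in the relative interior of $\Phi$.

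Identify the affine function $\langle m,\cdot\rangle+b$ with $(m,b)$. The union of the upper faces is the graph of a concave function $\gamma$ over a convex polytope $\bar\Pi\subset\mathbb R^n$, and the upper faces project to a polyhedral subdivision of $\bar\Pi$. The projections of the $a_\Phi$ are the vertices of a barycentric subdivision, whose $k$-simplices correspond to the flags with $k+1$ members.

Fix $x$. The function $\xi(m)=\langle m,x\rangle+\gamma(m)$ is concave on $\bar\Pi$ and affine on each simplex. It has maximum $F(x)$ and takes the value $a_\Phi(x)$ at the vertex belonging to $\Phi$.

For $t<F(x)$, the set $\{\xi>t\}$ is nonempty and convex. It deformation retracts onto the subcomplex spanned by the vertices with $\xi>t$: in each simplex, shrink the barycentric coordinates of the other vertices to zero and renormalize. That subcomplex therefore has Euler characteristic $1$. For $t\ge F(x)$ it is empty. Thus, for all $t$,
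$$\sum_{\Phi_0\subsetneq\dots\subsetneq\Phi_k}(-1)^k\,\mathbf 1\Bigl[\min_ja_{\Phi_j}(x)>t\Bigr]=\mathbf 1[F(x)>t].$$
Let $t_0$ be smaller than all $a_\Phi(x)$. At $t=t_0$, this identity says that the signs sum to $1$. Integrating it over $[t_0,\infty)$ and adding $t_0$ to both sides gives (3). ∎

## Appendix B. Proof of Lemma 3

Let $\chi$ be the Euler characteristic with compact supports. It is additive on integer combinations of indicator functions of relatively open polyhedra, and takes the value $(-1)^d$ on a nonempty relatively open polyhedron of dimension $d$. For $u\in\Lambda$ and $m\in\mathbb Z^n$, put
$$U_u(m)=\{y\in\mathbb R^n:\langle m,y\rangle>u(y)\},\qquad w_u(m)=1-(-1)^n\chi(U_u(m)).$$

We first show that $w_u$ has finite support. Suppose $m$ lies outside the convex hull of the gradients of the linear pieces of $u$. Then there is a vector $z$ with $\langle m-a,z\rangle\ge1$ for all these gradients $a$. Along every line in the direction $z$, the function $\langle m,\cdot\rangle-u$ increases at rate at least $1$.

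Hence $U_u(m)$ is the region strictly above the graph of a piecewise linear function on $z^\perp$. Partition $z^\perp$ into relatively open polyhedra on which that function is affine. Above each of them lies a relatively open polyhedron of one dimension more. So $\chi(U_u(m))=-\chi(z^\perp)=(-1)^n$, and $w_u(m)=0$.

We may therefore define $E(u)=\sum_{m\in\mathbb Z^n}w_u(m)$.

(i) For $u=h_Q$, the set $U_u(m)$ is an open polyhedron. By separation, it is empty exactly when $m\in Q$. Thus $w_u$ is the indicator function of $Q\cap\mathbb Z^n$.

(ii) If $\ell=\langle a,\cdot\rangle$ with $a\in\mathbb Z^n$, then $w_{u+\ell}(m+a)=w_u(m)$.

(iii) Summing the hypothesis over all $s$ gives $\sum_jc_j=0$. Summing it over $s<\langle m,y\rangle$ gives $\sum_jc_j\mathbf 1_{U_{u_j}(m)}(y)=0$ for every $y$. By additivity of $\chi$, we get $\sum_jc_jw_{u_j}(m)=0$ for every $m$. Summing over $m$ completes the proof. ∎
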